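# How far do the weights move in the mean-field regime?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Montanari and Rakhlin asked how far gradient flow moves the first-layer weights of a wide two-layer network, in the mean-field scaling and with fixed output weights. For $n$ Gaussian samples in dimension $d$, they placed the root mean square displacement between $\sqrt{d/n}$ and $\sqrt{n/d}$. We show that, for noisy labels and activations analytic in a strip, the best general lower bound is of order one up to a logarithmic factor, and that no polynomial upper bound holds.

Suppose that the activation is not affine and has a derivative that is bounded and analytic in a strip, that the labels contain Gaussian noise, and that $n\ge d$ is polynomial in $d$. Then the displacement is at least $c(\log n)^{-3/2}$ at every width $m\ge n$. Three examples, all with $n\ge Cd$, complement this bound. For a shifted GELU and a large constant target, the displacement is $O(1)$. For softplus and a large multiple of a suitable bounded function of three coordinates, it is at least $e^{cd}$ once $m\ge 4^d$, while at all widths up to $e^{cd}$ training stalls forever. For the error function, with spherical covariates and Gaussian initialization, a conservation law forces the displacement on noisy labels to diverge with the width.

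## 1 Introduction

The distance between a trained network and its initialization separates two pictures of gradient-based learning. When the output of the network is scaled up, a small change of the weights suffices to fit the data, and training reduces to linear regression. In that case the distance travelled is well understood [OS19]. In the mean-field scaling [MMN18, CB18] the features themselves evolve, and much less is known about where the weights go.

Bartlett, Montanari and Rakhlin [BMR21, Section 5.2] use this distance to distinguish the two regimes. For a two-layer network of width $m$ in the mean-field scaling, trained on $d\le n\le d^{\ell_0}$ Gaussian samples, they state that

$$
c_1\sqrt{\frac dn}\;\le\;\lim_{m\to\infty}\,\sup_{t\ge0}\frac{\|W_t-W_0\|_F}{\sqrt m}\;\le\;c_2\sqrt{\frac nd}, \tag{1}
$$

and they leave the gap for $n\gg d$ as an open problem. We know of no later improvement of either side.

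It is natural to guess that the right-hand side is the truth. By the usual Rademacher complexity bound [BM02], a network that fits noisy labels must have weights of average norm at least of order $\sqrt{n/d}$. But this takes for granted that gradient flow fits the noise, and that it does so economically. Our results give a different picture.

**The best general lower bound is of order one.** With noisy labels and an activation analytic in a strip, the empirical risk has no critical point within distance $c(\log n)^{-3/2}$ of the initialization. This improves the left-hand side of (1) by a factor of nearly $\sqrt{n/d}$. An example shows that only the logarithm could be removed.

**The upper bound fails by an exponential factor.** For the softplus activation and a fixed bounded target, almost all neurons are trapped forever. An exponentially small fraction escapes, and it travels so far that the displacement exceeds $e^{cd}$.

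The second finding contradicts (1) as stated. The upper bound there is deduced from the linearization theorem [BMR21, Theorem 5.1]. The hypothesis of that theorem is verified only when the output scale $\alpha_0$ in (2) below is at least of order $n/\sqrt d$, whereas $\alpha_0$ is constant in the mean-field regime. The linearization theorem itself is not affected.

### 1.1 Overview

Section 2 fixes the model. Section 3 presents the lower bound, whose proof rests on the volume of tubes around real algebraic sets. Section 4 constructs targets that trap the neurons. These show that the lower bound is nearly optimal and that the upper bound is false. Section 5 treats an exceptional activation for which trapping is impossible, and Section 6 lists what remains open. Proofs are in the appendices.

## 2 The model

We consider the network

$$
f(x;W)=\frac{\alpha_0}{m}\sum_{j=1}^m b_j\,\sigma(\langle w_j,x\rangle), \tag{2}
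$$

where $m$ is even, $b_j=1$ for $j\le m/2$ and $b_j=-1$ otherwise. The activation $\sigma$ is twice continuously differentiable, with $\sigma'$ and $\sigma''$ bounded.

The initial weights $w_j(0)$, $j\le m/2$, are independent and uniform on the unit sphere. The remaining ones are either drawn independently in the same way or set to $w_{m/2+j}(0)=w_j(0)$. These are the two initializations of [BMR21], and our results hold for both.

The data are i.i.d., with

$$
x_i\sim \mathsf N(0,I_d),\qquad y_i=f^*(x_i)+\tau\zeta_i,
$$

where $\zeta_i\sim\mathsf N(0,1)$ is independent of $x_i$. We write $X$ for the $n\times d$ data matrix, $\widehat{\mathbb E}$ for the sample average, and $\|f\|_n^2=\widehat{\mathbb E}f^2$. After a linear change of time, gradient flow on $\widehat L(W)=\frac12\|y-f(\cdot\,;W)\|_n^2$ reads

$$
\dot w_j=b_j\,\widehat{\mathbb E}\big[(y-f(x;W_t))\,\sigma'(\langle w_j,x\rangle)\,x\big]. \tag{3}
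$$

The quantities of interest are

$$
M_m(t)=\frac{\|W_t-W_0\|_F}{\sqrt m},\qquad M_m=\sup_{t\ge0}M_m(t).
$$

An event holds *with high probability* if its probability tends to one as $d\to\infty$, uniformly over the stated ranges of $n$ and $m$. Because of this uniformity, our bounds apply to any limit in probability of $M_m$ as $m\to\infty$.

With $G\sim\mathsf N(0,1)$, define

$$
\mu_j(v)=\frac{\partial^j}{\partial a^j}\,\mathbb E\,\sigma(a+\sqrt{2v}\,G)\Big|_{a=0},\qquad \mu_j=\mu_j(1/2)=\mathbb E[\mathrm{He}_j(G)\sigma(G)].
$$

The heat equation gives $\mu_j'(v)=\mu_{j+2}(v)$.

Assumption 5.2 of [BMR21] requires $\mu_j\neq0$ for $j\le\ell_0$. If $\sigma$ is not affine, then $\beta\mapsto\mathbb E\sigma(\beta+G)$ is analytic and is not a polynomial. Hence the shifted activation $\sigma(\cdot+\beta)$ meets this requirement for every $\ell_0$, for all but countably many $\beta$.

## 3 A lower bound for noisy data

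The lower bound in (1) comes from the speed of the weights at time zero. We instead ask where the flow could stop.

**Theorem 3.1.** *Suppose that $\sigma$ is not affine and that $\sigma'$ extends to a bounded analytic function on a strip around the real axis. Fix $\ell_0,\alpha_0,\tau,B>0$. There is a constant $c>0$, depending only on these and on $\sigma$, such that the following holds. If $\mathbb Ef^*(x)^2\le B^2$, $d\le n\le d^{\ell_0}$ and $m\ge n$, then with high probability $\widehat L$ has no critical point $W$ with*

$$
\frac{\|W-W_0\|_F}{\sqrt m}\le\frac{c}{(\log n)^{3/2}} .
$$

*In particular, $M_m\ge c(\log n)^{-3/2}$.*

The theorem covers tanh, softplus, GELU, the error function and their shifts.

The difficulty is that the gradient at initialization can be as small as $\sqrt{d/n}$, while the curvature can be of order one. A Taylor expansion therefore excludes critical points only up to distance $\sqrt{d/n}$. Sharp bounds on the smallest eigenvalue of the tangent kernel, such as those of [MZ22], concern random weights rather than weights chosen as a function of the data.

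We count equations instead. Take a group of order $n/d$ neurons. At a critical point, their weights and the $n$ residuals satisfy of order $n$ independent equations. After polynomial approximation of $\sigma'$, these equations have degree $D\asymp(\log n)^{3/2}$. If the critical point is close to the initialization, then the vector of initial weights and labels, which is nearly Gaussian, is close to the resulting algebraic set. But a Gaussian vector is exponentially unlikely to come within relative distance $c/D$ of such a set.

Montanari and Urbani [MU25] study a related model, with first-layer weights constrained to the sphere, using dynamical mean-field theory. For pure noise they predict a phase in which the weights move by order one while the training error hardly changes. Theorem 3.1 is consistent with that prediction.

## 4 Trapped neurons

For $g\in L^2(\mathsf N(0,I_d))$, define the potential

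$$
\Psi_g(w)=\mathbb E[g(x)\sigma(\langle w,x\rangle)].
$$

Suppose that $f^*=Bg$, where $B$ is a large constant. As long as the average norm of the weights is bounded, neuron $j$ approximately follows gradient ascent on $b_j\Psi_g$. We design $g$ so that this ascent is confined for both signs of $b_j$. Throughout this section we also assume that $\sigma''$ is integrable.

### 4.1 Bounded displacement

**Theorem 4.1.** *Suppose that $\mu_2(v)$ takes both signs on $v>1/2$. There is a constant $C$, depending only on $\sigma$, such that the following holds. If $f^*\equiv B\ge C(\alpha_0+\tau)$ and $n\ge Cd$, then for every $m$, with high probability,*

$$
M_m\le C\qquad\text{and}\qquad \inf_{t\ge0}\widehat L(W_t)\ge0.9\,\widehat L(W_0).
$$

For example, let $\sigma(z)=(z+\beta)\Phi(z+\beta)$ be a shifted GELU, and let $\phi_s$ be the centered Gaussian density of variance $s=1+2v$. Then

$$
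\mu_2(v)=\phi_s(\beta)\Big(1+\frac1s-\frac{\beta^2}{s^2}\Big),
$$

which changes sign on $v>1/2$ when $\beta^2>6$. This activation also satisfies the hypothesis of Theorem 3.1. That theorem is therefore optimal up to its logarithmic factor throughout the range $Cd\le n\le d^{\ell_0}$.

### 4.2 Exponential displacement

The preceding argument does not apply to convex activations. For these we build a trap that catches all but an exponentially small fraction of the neurons. The construction needs only a nondegeneracy condition.

**Assumption 4.2.** *We have $\mu_1\ne0$, and $\mu_j\neq0$ for every even $j\ge2$. Further, the six sequences*

$$
(\mu_j),\quad(j\mu_j),\quad(j^2\mu_j),\quad(\mu_{j+2}),\quad(j\mu_{j+2}),\quad(\mu_{j+4}),
$$

*indexed by even $j\ge4$, are linearly independent.*

To make some of the remaining neurons escape, we use a growth condition on $h(R)=\mathbb E[\mathrm{He}_4(G)\sigma(RG)]$:

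$$
h(1)<0,\qquad \sup_{R\ge1}h'(R)<0. \tag{4}
$$

We write $\bar x\in\mathbb R^3$ for the first three coordinates of $x\in\mathbb R^d$.

**Theorem 4.3.** *Under Assumption 4.2, there are a bounded function $g_*:\mathbb R^3\to\mathbb R$ and constants $c,C>0$, depending only on $\sigma$, with the following property. Let $f^*(x)=Bg_*(\bar x)$ with $B\ge C(\alpha_0+\tau)$, and let $n\ge Cd$. Then, with high probability:*

1. *Whatever the width, $\widehat L(W_t)\ge0.9\,\widehat L(W_0)$ for as long as $\sup_{s\le t}M_m(s)\le e^{cd}$.*
2. *If $m\le e^{cd}$, then $M_m\le3$, and $\widehat L(W_t)\ge0.9\,\widehat L(W_0)$ for all $t$.*
3. *If (4) holds and $m\ge4^d$, then $M_m\ge e^{cd}$.*

**Lemma 4.4.** *The activation $\sigma(z)=\log(1+e^{z+\beta})$ satisfies Assumption 4.2 and (4) for $\beta=0$, and for all but countably many $\beta$ in a neighborhood of zero.*

For a generic small shift $\beta$, the example satisfies all the assumptions under which (1) is stated. The activation, the target, the noise level and $\alpha_0$ are all independent of $n$ and $d$. So the right-hand side of (1) cannot be replaced by any polynomial in $n$ and $d$.

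The obstacle is not a lack of expressivity. For softplus, as $R\to\infty$,

$$
\sigma(\langle Rw+a,x\rangle)-\sigma(\langle Rw,x\rangle)\to\mathbf 1\{\langle w,x\rangle>0\}\langle a,x\rangle\qquad\text{if }\langle w,x\rangle\ne0.
$$

Two such pairs of neurons, whose vectors $w$ are separated only by the hyperplane $x_i^\perp$, fit the $i$th label without affecting the others. Hence $\inf\widehat L=0$ for $m\ge4n$.

Moreover, for a generic shift and polynomial $n$, gradient flow with $\alpha_0=\sqrt m$ fits the same data at polynomial width [BMR21, Theorem 5.4]. Part 2 thus qualifies the hypothesis of [BMR21] that overparametrization makes optimization tractable: in the mean-field scaling, polynomial overparametrization need not suffice.

Wide networks with smooth activations are known to have suboptimal local minima [DLS22]. Here the trap is reached from a random initialization, on random data. The idea that a small mass of neurons can escape a suboptimal state is due to Chizat and Bach [CB18]; see [PPP26] for recent extensions. Their results are qualitative, and part 3 shows that such an escape can have an exponential cost. Quantitative width requirements for following the mean-field flow are studied in [GWB25].

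## 5 An activation without traps

The targets in Section 4 were designed for the purpose. For one standard activation, label noise alone makes the displacement diverge.

In this section we exchange the two distributions of Section 2. The covariates are uniform on the sphere of radius $\sqrt d$, with $d\ge2$, and the initial weights have law $\mathsf N(0,I_d/d)$. By the *mean-field flow* we mean the limit of (3) as $m\to\infty$ with the data fixed.

**Theorem 5.1.** *Let $\sigma(z)=\operatorname{erf}(z/\sqrt2)$, with covariates and initial weights as just described.*

1. *For almost every $X$, all labels and all $\alpha_0>0$, either the empirical risk of the mean-field flow tends to zero exponentially fast, or $M_m\to\infty$ in probability as $m\to\infty$.*
2. *Fix $\alpha_0,\tau,B>0$ and let $\mathbb Ef^*(x)^2\le B^2$. There is a constant $C$ such that, if $n\ge Cd$, then with high probability over the data the second alternative holds.*

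Part 2 includes the case of pure noise. The proof uses the identity $\sigma''(z)+z\sigma'(z)=0$. It implies that the flow of a single neuron preserves the measure $e^{d\|w\|^2/2}\,dw$, whatever the residuals are. Mass therefore cannot accumulate on the critical points in any bounded region.

This is a dynamical form of Earnshaw's theorem. A static form, for specially designed potentials, was applied to neural networks in [PRSZ18]. In contrast with the global convergence theorems of [CB18], part 1 does not assume that the flow converges.

## 6 Conclusions and open problems

The quantity in (1) is not determined by $n$ and $d$. Under the assumptions of Theorem 3.1, it is at least of order one up to a logarithmic factor, it can be bounded, and it can be exponentially large. Several questions remain.

**The logarithm.** The factor $(\log n)^{3/2}$ is the degree needed to approximate $\sigma'$. We expect that it can be removed, together with the analyticity assumption, but we have not proved this.

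**Pure noise.** For softplus with $f^*=0$, the order $\sqrt{n/d}$ remains plausible. Our results give only the lower bound of Theorem 3.1 in this case.

**The second layer.** The traps use fixed output weights and a target that is a large constant multiple of $\alpha_0$. We do not know whether exponential displacement persists when both layers are trained.

## References

[BM02] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[BMR21] P. L. Bartlett, A. Montanari and A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 2021. arXiv:2103.09177.

[CB18] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[DLS22] T. Ding, D. Li and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022.

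[GWB25] M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.

[Lot15] M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. *Proc. AMS*, 2015.

[Mil64] J. Milnor. On the Betti numbers of real varieties. *Proc. AMS*, 1964.

[MMN18] S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

[MU25] A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

[MZ22] A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Annals of Statistics*, 2022.

[OS19] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

[PPP26] R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

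[PRSZ18] R. Panigrahy, A. Rahimi, S. Sachdeva and Q. Zhang. Convergence results for neural networks via electrodynamics. *ITCS*, 2018.

[Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YC04] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## A The lower bound

### A.1 Gaussian measure of tubes

The following lemma is a Gaussian version of known bounds on the volume of tubes [Lot15]. We prove it by Vitushkin's cell-counting argument (see [YC04]), because we need the dependence on the dimension.

We use the Milnor–Thom bound [Mil64]: the common zero set in $\mathbb R^j$ of polynomials of degree at most $D$ has at most $(2D)^j$ connected components.

**Lemma A.1.** *Let $Z\subset\mathbb R^N$ be a smooth manifold of codimension $k\ge1$ that is the common zero set of polynomials of degree at most $D$. Let $\xi$ be a Gaussian vector with covariance $I_N$ and arbitrary mean. There is an absolute constant $C$ such that, whenever $0<2D\varepsilon\le1$,*

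$$
\mathbb P\big(\operatorname{dist}(\xi,Z)\le\varepsilon\sqrt N\big)\le C^N(2D\varepsilon)^k .
$$

*Proof.* By translation, assume that $\xi$ is centered. Consider a cubic grid of side $\varepsilon$. A *$j$-flat* is an affine space obtained by fixing $N-j$ coordinates at grid values. If $j<k$, the projection of $Z$ onto any $N-j$ coordinates has measure zero. We can therefore shift the grid so that no flat of dimension less than $k$ meets $Z$.

For every flat $\Pi$, choose one point in each connected component of $Z\cap\Pi$. We claim that every $z\in Z$ is within $\varepsilon\sqrt N$ of a chosen point. Take a closed cell containing $z$, and a face of this cell of least dimension among those that meet $Z$. The relative boundary of this face misses $Z$. So the face contains a whole component of the intersection of $Z$ with the flat that it spans, and the claim follows.

The ball of radius $2\varepsilon\sqrt N$ about a point $z$ has volume at most $(C\varepsilon)^N$. Its points $u$ satisfy $\|u\|^2\ge\|z\|^2/2-4\varepsilon^2N$. Its Gaussian measure is therefore at most $(C'\varepsilon)^Ne^{-\|z\|^2/4}$.

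For every offset $o$ we have $\sum_{l\in\mathbb Z}e^{-(o+\varepsilon l)^2/4}\le5/\varepsilon$. Summing over the chosen points bounds the probability by

$$
(C'\varepsilon)^N\sum_{j\ge k}\binom Nj(2D)^j\Big(\frac5\varepsilon\Big)^{N-j}\le(10C')^N(2D\varepsilon)^k. \qquad\blacksquare
$$

### A.2 Proof of Theorem 3.1

Constants may depend on $\sigma,\ell_0,\alpha_0,\tau,B$, and $d$ is large. Put $\varepsilon=c(\log n)^{-3/2}$. The constant $c$ is chosen last, and no other constant depends on it.

**Step 1: the covariates.** Let $\rho_i=\|x_i\|/\sqrt d$, and let $\kappa_{ii'}$ be the cosine of the angle between $x_i$ and $x_{i'}$. Standard Gaussian bounds [Ver18] give, with high probability,

$$
\|X\|\le3\sqrt n,\qquad\max_i|\rho_i-1|=o(1),\qquad\max_{i\ne i'}|\kappa_{ii'}|\le d^{-1/3}.
$$

A union bound over at most $e^{2d}$ subsets shows that every submatrix of $X$ with $\lceil d/\log n\rceil$ rows has norm at most $C\sqrt d$. Hence, for $T=C'\sqrt{\log n}$,

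$$
\#\{i:|\langle w,x_i\rangle|>T\}\le d/\log n\qquad\text{for all }\|w\|\le2. \tag{5}
$$

We condition on a matrix $X$ with these properties.

If a function is analytic and bounded by $H$ in the Bernstein ellipse of parameter $\varrho$, it can be approximated on $[-1,1]$ by a polynomial of degree $D$ with error $2H\varrho^{-D}/(\varrho-1)$ [Tre13, Theorem 8.2]. Apply this to $\sigma'(T\,\cdot)$, with $\varrho-1\asymp1/T$. We obtain a polynomial $\pi$ of degree $D\le C(\log n)^{3/2}$ such that

$$
|\pi-\sigma'|\le n^{-8}\quad\text{on }[-T,T]. \tag{6}
$$

**Step 2: groups of neurons.** For $j\le m/2$, write $w_j(0)=g_j/\|g_j\|$ with $g_j\sim\mathsf N(0,I_d)$. For a constant $A$ to be fixed, set

$$
q=\lceil An/d\rceil,\qquad p=qd,\qquad N=p+n,\qquad k=\lceil n/4\rceil.
$$

Form $\lfloor m/(2q)\rfloor$ disjoint groups of $q$ neurons among the first $m/2$. For a given group, let $\Gamma\in\mathbb R^{q\times d}$ have the vectors $g_j$ as rows, and let $V_0$ have the initial weights as rows.

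For $V\in\mathbb R^{q\times d}$ with rows $w_1,\dots,w_q$, let $J(V)\in\mathbb R^{n\times p}$ consist of the blocks $\operatorname{diag}(\sigma'(Xw_j))X$. Put $K=J(\Gamma/\sqrt d)J(\Gamma/\sqrt d)^{\mathsf T}/p$.

Let $a_l(\rho)$ be the $l$th coefficient of $\sigma'(\rho\,\cdot)$ in the orthonormal Hermite basis. Then

$$
(\mathbb EK)_{ii'}=\sum_{l\ge0}\rho_ia_l(\rho_i)\,\rho_{i'}a_l(\rho_{i'})\,\kappa_{ii'}^{\,l+1},
$$

and each term is a positive semidefinite matrix. Since $\sigma'$ is bounded and not constant, there is an $l\ge3\ell_0$ with $a_l(1)\ne0$. The off-diagonal absolute row sums of this term are $O(nd^{-(l+1)/3})=o(1)$. Hence $\mathbb EK\succeq\lambda I_n$, where $\lambda=a_l(1)^2/2$.

The matrix $K$ is an average of $q$ independent matrices, so

$$
\mathbb E\|K-\mathbb EK\|_F^2\le\frac{C\|XX^{\mathsf T}\|_F^2}{qd^2}\le\frac{C'n}{A}.
$$

Fix $A$ large. By Markov's inequality, each group satisfies the following two bounds with probability at least $0.8$:

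$$
\|K-\mathbb EK\|_F^2\le\lambda^2n/16,\qquad\|\Gamma-\sqrt d\,V_0\|_F^2\le20q. \tag{7}
$$

The groups are independent and their number tends to infinity. With high probability, at least three quarters of them satisfy (7).

**Step 3: a family of algebraic sets.** A *pattern* specifies, for each $j\le q$, either that neuron $j$ is discarded or a set $I_j\subset[n]$ of size at most $d/\log n$. For each retained neuron, fix an orthonormal basis of $\{x_i:i\in I_j\}^\perp$. Let $U$ be the block-diagonal matrix, with $p$ rows, that is formed by these bases. Each column of $J(V)U$ has the form

$$
\big(\sigma'(\langle w_j,x_i\rangle)\langle u,x_i\rangle\big)_{i\le n},\qquad\text{where }\langle u,x_i\rangle=0\text{ for }i\in I_j. \tag{8}
$$

For a pattern and a set $S$ of $k$ columns, let $E(V)=(J(V)U)_S$. Let $\widetilde E(V)$ be the same matrix with $\pi$ in place of $\sigma'$. By Sard's theorem, the polynomial map $(V,r)\mapsto\widetilde E(V)^{\mathsf T}r$ has a regular value $a\in\mathbb R^k$ with $\|a\|\le n^{-5}$. Define

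$$
Z=\big\{(\sqrt d\,V,\;r/\tau):\ \widetilde E(V)^{\mathsf T}r=a\big\}\subset\mathbb R^N.
$$

This set is either empty or a manifold of codimension $k$, and its equations have degree at most $D+1$. There are at most $e^{2p}2^p\le e^{3p}$ such sets, and they depend only on $X$.

Given $X$, the vector $(\Gamma,y/\tau)$ is Gaussian with covariance $I_N$. Let $C_1$ be the constant determined in Step 4. By Lemma A.1, the condition

$$
\operatorname{dist}\big((\Gamma,y/\tau),Z\big)>C_1\varepsilon\sqrt N\quad\text{for every }Z\text{ in the family} \tag{9}
$$

fails with probability at most $e^{3p}C^N\big(2(D+1)C_1\varepsilon\big)^{n/4}$. Since $N\le(A+2)n$, this is at most $e^{-n}$ when $c$ is small enough.

By Markov's inequality, with high probability at least three quarters of the groups satisfy (9). Hence at least $m/(8q)$ groups satisfy both (7) and (9).

**Step 4: a nearby critical point contradicts (9).** Suppose that $W$ is a critical point with $\|W-W_0\|_F\le\varepsilon\sqrt m$, and let $r\in\mathbb R^n$ be its vector of residuals.

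The signs $b_j$ are balanced, so $\mathbb E\|f(\cdot\,;W_0)\|_n^2\le C/m$. With high probability, therefore, $\|f(\cdot\,;W_0)\|_n\le\varepsilon$, and also $\|y\|_2\le n/2$. Since $\sigma$ is Lipschitz, this gives

$$
\|r-y\|_2\le C\varepsilon\sqrt n,\qquad\|r\|_2\le n. \tag{10}
$$

Among the groups satisfying (7) and (9), there is one whose weights $V$ at the critical point obey $\|V-V_0\|_F^2\le8\varepsilon^2q$. For this group, (7) and criticality give

$$
\|\sqrt d\,V-\Gamma\|_F\le3\varepsilon\sqrt p,\qquad J(V)^{\mathsf T}r=0. \tag{11}
$$

By (7) and the Hoffman–Wielandt inequality, $K$ has at least $3n/4$ eigenvalues that are at least $\lambda/2$. Further,

$$
\frac1p\big\|J(V)-J(\Gamma/\sqrt d)\big\|_F^2\le\frac{Cd\,\|X\|^2}{p}\,\big\|V-\Gamma/\sqrt d\big\|_F^2\le C'\varepsilon^2n=o(n).
$$

By the same inequality for singular values, $J(V)$ has at least $n/2$ singular values that are at least $\sqrt{\lambda p}/2\ge1$.

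Now choose the pattern. Discard the neurons with $\|w_j\|>2$, of which there are at most $8\varepsilon^2q$. For the others, take $I_j=\{i:|\langle w_j,x_i\rangle|>T\}$, which (5) allows. The range of $U$ has codimension at most $8\varepsilon^2p+p/\log n=o(n)$. By interlacing, the $k$th singular value of $J(V)U$ is at least one.

Next choose $S$. Let the rows of $O$ be the top $k$ right singular vectors of $J(V)U$, and let $S$ maximize $|\det O_S|$. By Cramer's rule, the entries of $O_S^{-1}O$ are at most one in absolute value. Hence $\|O_S^{-1}\|=\|O_S^{-1}O\|\le p$, and the smallest singular value of $E(V)$ is at least $1/p$.

By (6) and (8), $\|\widetilde E(V)-E(V)\|\le n^{-8}\sqrt k\,\|X\|\le n^{-6}$. So the smallest singular value of $\widetilde E(V)$ is at least $1/(2p)$, and (10) and (11) give $\|\widetilde E(V)^{\mathsf T}r\|\le n^{-5}$. There is therefore a vector $r'$ with

$$
\widetilde E(V)^{\mathsf T}r'=a,\qquad\|r'-r\|\le4pn^{-5}\le1.
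$$

The point $(\sqrt d\,V,r'/\tau)$ belongs to $Z$. Its distance from $(\Gamma,y/\tau)$ is at most

$$
3\varepsilon\sqrt p+(C\varepsilon\sqrt n+1)/\tau\le C_1\varepsilon\sqrt N,
$$

where $C_1=3+(C+1)/\tau$. This contradicts (9).

Finally, a bounded trajectory of gradient flow has a critical point among its limit points, because $\int_0^\infty\|\nabla\widehat L(W_t)\|^2dt<\infty$. Hence $M_m>\varepsilon$. $\blacksquare$

## B Construction of the traps

Gaussian integration by parts gives, for every multi-index $\nu$,

$$
\Psi_{\mathrm{He}_\nu}(w)=w^\nu\,\mu_{|\nu|}(\|w\|^2/2). \tag{12}
$$

By the Cauchy–Schwarz inequality, $\|\nabla\Psi_g(w)\|\le\|\sigma'\|_\infty\|g\|_{L^2}$ for every $w$.

### B.1 Decoupling the neurons

**Lemma B.1.** *Fix a bounded function $g_*:\mathbb R^3\to\mathbb R$ that is nonzero in $L^2$, and fix $\delta,R>0$. There is a constant $C$ such that the following holds with high probability if $f^*(x)=Bg_*(\bar x)$, $B\ge C(\alpha_0+\tau)$ and $n\ge Cd$. For every $W$ with $m^{-1}\sum_j\|w_j\|\le R$, we have $\|f(\cdot\,;W)\|_n\le\|y\|_n/100$ and*

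$$
\sup_{w\in\mathbb R^d}\Big\|B^{-1}\widehat{\mathbb E}\big[(y-f(x;W))\,\sigma'(\langle w,x\rangle)\,x\big]-\nabla\Psi_{g_*}(w)\Big\|\le\delta .
$$

*Proof.* With high probability, $\|X\|\le3\sqrt n$ and $\|y\|_n\ge B\|g_*\|_{L^2}/2$. Since $\sum_jb_j=0$, we have $\|f(\cdot\,;W)\|_n\le3\alpha_0\|\sigma'\|_\infty R$. This proves the first claim. It also bounds the contribution of $f$ to the display by $9\alpha_0\|\sigma'\|_\infty^2R/B\le\delta/2$.

For the contribution of $y$, write $\sigma'(z)=\sigma'(-\infty)+\int\sigma''(t)\mathbf 1\{z>t\}\,dt$. Take a $1/2$-net of the unit sphere with at most $5^d$ points. It suffices to show, for a small constant $\delta'$ and every $u$ in the net, that

$$
\sup_H\big|(\widehat{\mathbb E}-\mathbb E)[Y\mathbf 1_H(x)]\big|\le5\delta',\qquad Y=y\langle u,x\rangle/B,
$$

where $H$ ranges over half-spaces and $\mathbb R^d$.

The variable $Y$ has bounded sub-exponential norm. Choose a constant $K$ with $\mathbb E|Y|\mathbf 1\{|Y|>K\}\le\delta'$. By Bernstein's inequality, the part $|Y|>K$ contributes at most $3\delta'$, except with probability $e^{-c'n}$.

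The part $|Y|\le K$ contributes at most $C'K\sqrt{d/n}+\delta'$, again except with probability $e^{-c'n}$. This follows from symmetrization, contraction, the VC bound for half-spaces and the bounded differences inequality [Ver18]. For $n\ge Cd$, a union bound over the net completes the proof. $\blacksquare$

Whenever the first conclusion holds at times $0$ and $t$, we get $\widehat L(W_t)\ge(0.99/1.01)^2\,\widehat L(W_0)\ge0.9\,\widehat L(W_0)$. In the rest of this appendix, we rescale time in (3) by the factor $B$.

*Proof of Theorem 4.1.* Choose $v_+,v_->1/2$ with $\mu_2(v_+)<0<\mu_2(v_-)$. For $g_*\equiv1$, equation (12) gives $\nabla\Psi_{g_*}(w)=\mu_2(\|w\|^2/2)\,w$. Apply Lemma B.1 with $R=\max_\pm\sqrt{2v_\pm}$ and $\delta<\min_\pm|\mu_2(v_\pm)|$.

Suppose that there is a first time at which some neuron $j$ reaches the sphere $\|w\|^2=2v_{b_j}$. The lemma applies at that time, and gives $\langle w_j,\dot w_j\rangle<0$. This is a contradiction, so all weights stay in the ball of radius $R$. Both conclusions follow. $\blacksquare$

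### B.2 A polynomial potential

Call a polynomial *admissible* if its homogeneous parts $P_j$ have degrees in $\{1,2,4,6,\dots\}$. For an admissible $P$, set

$$
F_P(s,v)=\sum_jP_j(s)\,\frac{\mu_j(v)}{\mu_j},\qquad\text{so that }F_P(s,1/2)=P(s).
$$

**Lemma B.2.** *Under Assumption 4.2, there is an admissible polynomial $P$ on $\mathbb R^3$ with the following properties.*

1. *$P$ is even in $s_3$, and $P(s_2,s_1,s_3)=-P(s_1,s_2,s_3)$.*
2. *$F_P$ has a nondegenerate local maximum at $(e_1,1/2)$.*
3. *The solution of $\dot s=\nabla P(s)$ with $s(0)=0$ converges to $e_1$.*

*Proof.* At $(t,v)=(1,1/2)$, the value and the first and second derivatives of $t^j\mu_j(v)$ form the vector

$$
\big(\mu_j,\ j\mu_j,\ \mu_{j+2},\ j(j-1)\mu_j,\ j\mu_{j+2},\ \mu_{j+4}\big).
$$

By assumption, these vectors span $\mathbb R^6$ as $j\ge4$ ranges over even integers. Hence there is a polynomial $p(t)=t+t^2+\sum_{j\ge4\text{ even}}p_jt^j$ such that $F_p$ has value $1$, gradient $0$ and Hessian $-I_2$ at $(1,1/2)$. We take

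$$
P(s)=p(s_1)-p(s_2)+(s_1^2-s_2^2)(s_1s_2-s_3^2)+s_1^2s_2^2\,Q(s_1,s_2).
$$

Here $Q$ is a polynomial, still to be chosen, that satisfies

$$
Q(-s_1,-s_2)=Q(s_1,s_2)=-Q(s_2,s_1). \tag{13}
$$

Then $P$ is admissible and has property 1.

For every such $Q$, the point $(e_1,1/2)$ is critical for $F_P$. Its Hessian in the variables $(s_1,s_3,v)$ is $\operatorname{diag}(-1,-2,-1)$. The mixed derivatives involving $s_2$ do not depend on $Q$, and $\partial_{s_2}^2F_P=-2+2Q(1,0)$. So there is a constant $K$ such that property 2 holds whenever $Q(1,0)\le-K$.

It remains to arrange property 3. We work in the invariant plane $s_3=0$, and first construct a smooth function in place of $Q$. Let $P^0$ be the restriction of $P$ to this plane when $Q=0$, and let $P^1=P^0-(K+1)s_1^2s_2^2$. Define the open cones

$$
\mathcal C=\{|s_2|<s_1\},\qquad\Omega=\{-s_1<s_2<0\}.
$$

The ascent trajectory of $P^0$ from the origin is $(t+t^2,\,-t+t^2)+O(t^3)$, so it lies in $\Omega$ for small $t>0$. The function $P^1$ has a nondegenerate maximum at $e_1$, with value $1$. Let $\mathcal U\subset\mathcal C$ be a small component of a closed superlevel set of $P^1$ around $e_1$, on which $P^1$ is strongly concave.

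Choose a smooth embedded arc $\gamma$ from the origin to a point of $\partial\mathcal U\cap\Omega$, whose interior lies in $\Omega\setminus\mathcal U$. We require a short first piece of $\gamma$ to be an ascent trajectory of $P^0$, and a short last piece to be one of $P^1$.

The function $P^0$ is close to $0$ on the first piece, and $P^1$ is close to $1$ on the last. So there is a smooth function $\varphi$ on $\gamma$, with positive derivative, that equals $P^0$ on the first piece and $P^1$ on the last. Extend $\varphi$ to a neighborhood of $\gamma$ with zero normal derivative on $\gamma$. It then agrees with $P^0$ and $P^1$ to first order along the respective pieces.

We glue the three functions using two smooth cutoffs:

- $\chi_1$ has compact support in the intersection of $\Omega$ with this neighborhood, and equals one near the part of $\gamma$ beyond the first piece.
- $\chi_2$ equals one near $\mathcal U$, and has compact support in $\mathcal C$ that meets $\gamma$ only in the last piece.

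Put

$$
\widetilde P=\chi_2P^1+(1-\chi_2)\big(\chi_1\varphi+(1-\chi_1)P^0\big).
$$

Along $\gamma$ we have $\nabla\widetilde P=\nabla\varphi$, which is a positive multiple of the tangent vector. The ascent trajectory of $\widetilde P$ from the origin therefore follows $\gamma$ into $\mathcal U$ and converges to $e_1$.

Since $s_1s_2\ne0$ on $\Omega$, we can write $\widetilde P=P^0+s_1^2s_2^2\widetilde Q$. Here $\widetilde Q$ is smooth, has compact support in $\mathcal C$, and equals $-K-1$ near $e_1$. Extend $\widetilde Q$ to the three other images of $\mathcal C$ according to (13). This changes nothing near $\gamma\cup\mathcal U$.

Finally, approximate $\widetilde Q$ in $C^2$ on a large disc by a polynomial $Q$, symmetrized so that (13) holds. The point $e_1$ remains critical, and convergence of a trajectory to a nondegenerate maximum persists under small $C^2$ perturbations. A sufficiently accurate approximation thus gives property 3 together with $Q(1,0)\le-K$. $\blacksquare$

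### B.3 Dynamics of a single neuron

**Lemma B.3.** *Under Assumption 4.2, there are a nonzero polynomial $g(\bar x)$ and a constant $\delta\in(0,1)$, both independent of $d\ge4$, with the following property. Let $b\in\{\pm1\}$, and let $w(t)$ be a curve with $\|w(0)\|=1$ and $\|\dot w-b\nabla\Psi_g(w)\|\le\delta$ on an interval $[0,T)$. Then, on this interval:*

1. *If $\|\bar w(0)\|\le\delta$, then $\|w(t)\|\le2$.*
2. *If (4) holds, $b=1$ and $\bar w_3(0)\ge1/2$, then $\|w(t)\|\ge1+t$.*

*Proof.* We fix, in this order, a scale $\eta$, an amplitude $A$ and the tolerance $\delta$.

**Choice of $\eta$.** Write $s=\bar w/\eta$ and $v=\|w\|^2/2$. By (12), there is a polynomial $g_0(\bar x)$ with $\Psi_{g_0}(w)=F_P(s,v)$.

For any potential of the form $\Psi(w)=F(s,v)$, gradient ascent gives the closed system

$$
\dot s=\eta^{-2}\nabla_sF+(\partial_vF)\,s,\qquad\dot v=\langle s,\nabla_sF\rangle+2v\,\partial_vF, \tag{14}
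$$

which does not involve $d$. Along its solutions,

$$
\dot F=\|\nabla\Psi\|^2=\big\|\eta^{-1}\nabla_sF+\eta(\partial_vF)s\big\|^2+\big(2v-\eta^2\|s\|^2\big)(\partial_vF)^2. \tag{15}
$$

Take $F=F_P$. Let $\mathcal N_0\subset\{1/4<v<1\}$ be a compact component of a superlevel set, containing $(e_1,1/2)$ in its interior and containing no other critical point.

In the time variable $t/\eta^2$, the system (14) tends to $\dot s=\nabla_sF_P$, $\dot v=0$ as $\eta\to0$. By Lemma B.2, we can fix $\eta$ so small that the solution from $(0,1/2)$ enters $\mathcal N_0$, with $1/4<v<1$ on the way. We also require $\eta^2\|s\|^2<2v$ on $\mathcal N_0$. By (15), this solution converges to $(e_1,1/2)$. It has $s_3=0$ throughout.

**Choice of $A$, and part 2.** Let $g=g_0-A\,\mathrm{He}_4(\bar x_3)$. If (4) fails, take $A=0$. Otherwise there is a constant $c_0>0$ with $-h(R)\ge c_0R$ and $-h'(R)\ge c_0$ for all $R\ge1$. We then set

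$$
\Lambda=1+\|\sigma'\|_\infty\|g_0\|_{L^2},\qquad A=32\Lambda/c_0.
$$

With $R=\|w\|$ and $u=\bar w_3/R$, equation (12) gives $\Psi_g=\Psi_{g_0}-Au^4h(R)$. The vector $\nabla u$ is orthogonal to $w$ and has norm $\sqrt{1-u^2}/R$. For $b=1$ and any $\delta<1$, in the region $\{R\ge1,\ u\ge1/2\}$ we obtain

$$
\dot R\ge\frac{Ac_0}{16}-\Lambda\ge1,\qquad\text{and}\qquad\dot u\ge\|\nabla u\|\Big(\frac{\sqrt3}{4}Ac_0-\Lambda\Big)>0\quad\text{when }u=\tfrac12.
$$

The region is therefore invariant, and part 2 follows.

**Choice of $\delta$, and part 1.** If $b=-1$, exchange $s_1$ and $s_2$. By the antisymmetry of $P$, the potential $b\Psi_g$ is then given, for either sign, by

$$
F=F_P(s,v)-bA\eta^4s_3^4\,\mu_4(v).
$$

The last term vanishes to fourth order on $s_3=0$. It changes neither the solution of (14) from $(0,1/2)$ nor the Hessian at $(e_1,1/2)$.

Let $\mathcal N\subset\mathcal N_0$ be a small component of a closed superlevel set of this $F$ around $(e_1,1/2)$. By (15), $\|\nabla\Psi_g\|\ge c_1>0$ on its boundary.

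The unperturbed solution reaches the interior of $\mathcal N$ in finite time. The curve in part 1 satisfies (14), and the initial condition, up to errors $O(\delta)$. For small $\delta$, Grönwall's inequality shows that it also reaches the interior of $\mathcal N$ (unless time $T$ comes first), with $v<1$ on the way.

If also $\delta<c_1$, then $\dot F\ge c_1(c_1-\delta)>0$ on the boundary of $\mathcal N$. The curve therefore never leaves $\mathcal N$. $\blacksquare$

### B.4 Proof of Theorem 4.3

Take $g$ and $\delta$ from Lemma B.3. Let $g_*$ be a truncation of $g$ with $\|\sigma'\|_\infty\|g-g_*\|_{L^2}\le\delta/2$. Apply Lemma B.1 with tolerance $\delta/2$ and $R=4$.

Let $T\in(0,\infty]$ be the first time at which $m^{-1}\sum_j\|w_j\|=4$. Up to time $T$, the empirical risk is at least $0.9\,\widehat L(W_0)$, and every neuron satisfies the hypothesis of Lemma B.3.

Call neuron $j$ *exceptional* if $\|\bar w_j(0)\|>\delta$. This has probability at most $6e^{-d\delta^2/6}$, which is at most $e^{-3cd}$ for a suitable $c>0$ and large $d$. By Markov's inequality, the fraction $\theta$ of exceptional neurons is less than $e^{-2cd}$ with high probability.

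All other neurons have norm at most $2$ up to time $T$. If $T<\infty$, the Cauchy–Schwarz inequality therefore gives

$$
1\le\frac1m\sum_{j\text{ exceptional}}\|w_j(T)-w_j(0)\|\le\sqrt\theta\,M_m(T).
$$

Hence $M_m(T)>e^{cd}$, which proves part 1.

If $m\le e^{cd}$, then $\theta=0$. So $T=\infty$ and all weights have norm at most $2$ forever, which proves part 2.

For part 3, note that the unit sphere has a $1$-net with at most $3^d$ points. The cap $\{\bar w_3\ge1/2\}$ thus has probability at least $3^{-d}$. If $m\ge4^d$, then with high probability it contains an initial weight with $b_j=1$. If $T=\infty$, this neuron goes to infinity and $M_m=\infty$. If $T<\infty$, we have already shown that $M_m>e^{cd}$. $\blacksquare$

### B.5 Proof of Lemma 4.4

First let $\beta=0$. Then $\mu_1=1/2$, and $\sigma''$ is the logistic density, whose Fourier transform is $k(\xi)=\pi\xi/\sinh(\pi\xi)$. For even $j\ge2$,

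$$
\mu_j(v)=\frac{(-1)^{j/2-1}}{2\pi}\int k(\xi)\,\xi^{j-2}e^{-v\xi^2}d\xi\ne0 .
$$

In particular,

$$
h(R)=R^4\mu_4(R^2/2)=-\frac{R}{2\pi}\int k(t/R)\,t^2e^{-t^2/2}\,dt .
$$

The last integral is positive and increasing in $R$, so (4) holds.

A shift by $\beta$ changes $h(1)$ and $h'(R)=\mathbb E[G\,\mathrm{He}_4(G)\sigma'(RG)]$ by $O(|\beta|)$, uniformly in $R$. Thus (4) persists for small $\beta$. As noted in Section 2, all the $\mu_j$ are nonzero outside a countable set of shifts.

It remains to prove linear independence, which we do for every $\beta$. The operator $\mathcal D=z\partial-\partial^2$ multiplies the $j$th Hermite coefficient by $j$. Let $\sigma_e$ be the even part of $\sigma$. A nontrivial relation among the six sequences would make $\mathcal T\sigma_e$ a polynomial of degree at most two, where

$$
\mathcal T=c_1+c_2\mathcal D+c_3\mathcal D^2+c_4\partial^2+c_5\mathcal D\partial^2+c_6\partial^4
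$$

and the $c_i$ are not all zero. Applying $\mathcal T$ to Hermite polynomials shows that $\mathcal T\neq0$.

So $\sigma_e$ would solve the nontrivial linear differential equation $\partial^3\mathcal T\sigma_e=0$, which has polynomial coefficients. Solutions of such an equation can be singular only at the finitely many zeros of its leading coefficient. But

$$
\sigma_e'(z)=\tfrac14\Big[\tanh\frac{z+\beta}2+\tanh\frac{z-\beta}2\Big]
$$

has infinitely many poles, a contradiction. $\blacksquare$

## C Proof of Theorem 5.1

Fix the data. For $r\in\mathbb R^n$, put $\psi_r(w)=n^{-1}\sum_ir_i\sigma(\langle w,x_i\rangle)$. The mean-field flow consists of two random curves $w^\pm(t)$, started from $\mathsf N(0,I_d/d)$, that satisfy

$$
\dot w^\pm=\pm\nabla\psi_{r(t)}(w^\pm),\qquad r_i(t)=y_i-\frac{\alpha_0}2\,\mathbb E\big[\sigma(\langle w^+(t),x_i\rangle)-\sigma(\langle w^-(t),x_i\rangle)\big].
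$$

Its empirical risk $\widehat L_t=\|r(t)\|_2^2/(2n)$ obeys

$$
\frac{d}{dt}\widehat L_t=-\frac{\alpha_0}2\sum_\pm\mathbb E\big\|\nabla\psi_{r(t)}(w^\pm(t))\big\|^2. \tag{16}
$$

**Passage to the limit.** Couple each neuron of the finite network with the mean-field curve that has the same sign and initial point. Let $e_m(t)$ be the average distance between coupled pairs. Since $\sigma,\sigma',\sigma''$ are bounded,

$$
e_m(t)\le C\int_0^t\big(e_m(s)+\xi_m(s)\big)\,ds,
$$

where the sampling error satisfies $\mathbb E\xi_m(s)\le Cm^{-1/2}$. Hence $e_m(t)\to0$ in probability for each $t$.

Second moments are lower semicontinuous under weak convergence. So $M_m\to\infty$ in probability whenever $\sup_t\mathbb E\|w^+(t)\|^2=\infty$. To prove part 1, we may therefore assume that this supremum is finite.

**The conservation law.** Since $\|x_i\|^2=d$, writing $z_i=\langle w,x_i\rangle$ gives

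$$
\operatorname{div}\big(e^{d\|w\|^2/2}\,\nabla\psi_r(w)\big)=e^{d\|w\|^2/2}\,\frac dn\sum_ir_i\big(\sigma''(z_i)+z_i\sigma'(z_i)\big)=0 .
$$

By Liouville's theorem, the flow of $w^+$ preserves $e^{d\|w\|^2/2}dw$. The density of $w^+(0)$ is at most $C_0e^{d\|w\|^2/2}$ for some constant $C_0$, so the same bound holds at all times.

By the moment bound, there is a fixed ball $\mathcal B$ in which $w^+(t)$ lies with probability at least $1/2$, for every $t$. The restriction of its density to $\mathcal B$ thus belongs to a fixed set

$$
\mathcal P=\Big\{\varrho\in L^\infty(\mathcal B):\ 0\le\varrho\le C_1,\ \int_{\mathcal B}\varrho\ge\tfrac12\Big\},
$$

which is weak-$*$ compact.

**Exponential decay.** Suppose that $\nabla\psi_r\equiv0$. All odd Taylor coefficients of $\sigma$ are nonzero, so $\sum_ir_i\langle w,x_i\rangle^k=0$ for every $w$ and every odd $k$. Almost surely no two covariates are parallel. Taking $w=x_l/d$ and letting $k\to\infty$ then gives $r_l=0$ for each $l$.

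Hence, for $r\ne0$, the analytic function $\|\nabla\psi_r\|^2$ is positive almost everywhere. The map $(r,\varrho)\mapsto\int_{\mathcal B}\|\nabla\psi_r\|^2\varrho$ is continuous and positive on the compact set $\{\|r\|_2=1\}\times\mathcal P$, so it has a positive minimum. By (16), $\frac{d}{dt}\widehat L_t\le-c\,\widehat L_t$ for some $c>0$. This proves part 1.

**Noise cannot be fitted.** We have $\sigma(z)=\mathbb E\operatorname{sign}(z+G)$. So every network, of finite or infinite width, is $\alpha_0$ times an average of $\pm1$-valued affine threshold functions.

Let $\epsilon_i=\operatorname{sign}(\zeta_i)$. The VC bound and the bounded differences inequality give, with high probability,

$$
\sup_f\frac1n\sum_i\epsilon_if(x_i)\le C'\alpha_0\sqrt{\frac dn},\qquad\text{whereas}\qquad\frac1n\sum_i\epsilon_iy_i=\tau\sqrt{\frac2\pi}+o(1).
$$

For $n\ge Cd$, every network therefore has $\|y-f\|_n\ge\tau/2$. This rules out the first alternative, and proves part 2. $\blacksquare$
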